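# A Direct Proof of the Semidefinite Approximations of Risk Constraints with Moment and Unimodality Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Li, Jiang, and Mathieu gave a conservative and a relaxed semidefinite approximation of a Conditional Value-at-Risk (CVaR) constraint on an affine loss, imposed over all α-unimodal distributions with a given mode and given first two moments. Their proof combines an integral representation of unimodal distributions, eight pointwise case checks, a saddle point theorem, and strong duality for moment problems. We give a proof that uses none of these. The conservative approximation follows by differentiating the inequality that defines α-unimodality. The relaxed approximation follows by testing one distribution and completing one square. The proof covers every dimension, every α > 0, every risk level in (0,1), and every nonempty set of such distributions. The infimum in the relaxed program has to be distinguished from feasibility in exactly one degenerate case, which requires a singular second moment matrix and which we identify.**

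## I. INTRODUCTION

Forecast errors in wind generation make the line and reserve limits of an optimal power flow problem random. These limits can be imposed as chance constraints, e.g., [1], or as constraints on the CVaR [2]. When only two moments of the errors are known, a worst-case CVaR constraint can be written as a semidefinite program (SDP) [3]. Requiring α-unimodality [4], [5] removes implausible distributions from the worst case.

Li, Jiang, and Mathieu [6] bounded the resulting constraint between two systems of SDP constraints. Their argument has four steps. First, a result of Van Parys, Goulart, and Morari [7], which rests on the Choquet representation of α-unimodal distributions, removes unimodality at the price of a nonlinear integrand. Second, this integrand is compared with two piecewise linear functions, in four cases each. Third, a saddle point theorem [8] exchanges an infimum and a supremum. Fourth, strong duality [3] turns the remaining moment problems into SDPs. Ref. [9] later obtained exact reformulations by second-order cone constraints, again starting from the representation theorem. For a different statement, the multivariate Gauss inequality, a proof without Choquet theory was recently given in [10].

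In this paper, we prove all four approximation theorems of [6] from the definitions. The main observation is that an SDP-feasible matrix describes a quadratic function lying above the excess loss, and that the definition of α-unimodality can be applied to the gap between the two. One derivative then produces the rescaled moments and both weights in the conservative approximation. The nonlinear integrand never appears, and we use no representation, minimax, or duality theorem.

Several ingredients are classical. The derivative we take is the one that underlies the representation theorem of Olshen and Savage [4]. Bounding a convex function by its chord is the idea of the Edmundson–Madansky inequality [11]. Square majorants and two-point test distributions go back to Scarf [12]; see [13] for the corresponding CVaR bound. Lifting a scalar distribution to a vector with prescribed moments is the projection property of [14], [15]. We prove what we need of each. To our knowledge, the direct argument in Lemma 3.1 has not been used for these approximations before.

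Section II describes the constraints of interest. Section III gives the definitions and two lemmas. Section IV proves the bounds on the worst-case expectation, and Section V proves the SDP approximations without using Section IV. The four theorems are numbered as in [6]. Section VI treats a reserve example and the degenerate case, and Section VII concludes.

## II. RISK-CONSTRAINED OPTIMAL POWER FLOW

In the power flow model of [6], each uncertain limit has the form
$$y_0(x)+y(x)^T\xi\le 0,$$
where $x$ collects the design variables and $\xi\in\mathbb R^k$ the forecast errors. For example, a generator with up reserve $R$ that balances two wind plants must satisfy $-R-\xi_1-\xi_2\le0$. Every statement below concerns a fixed, arbitrary $x$. We therefore suppress it and write
$$L(z):=y_0+y^Tz .$$

## III. DISTRIBUTIONALLY ROBUST RISK CONSTRAINTS

### A. Conditional Value-at-Risk

*Definition 3.1: CVaR [2].* For $\epsilon\in(0,1)$ and an integrable random variable $X$,
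$$\mathrm{CVaR}_\epsilon(X):=\inf_{\beta\in\mathbb R}\Big\{\beta+\frac1\epsilon\,\mathbb E[X-\beta]^+\Big\},\tag{1}$$
where $\mathbb E[\cdot]^+$ is the expectation of the positive part.

Since $[X-\beta]^+\ge(X-\beta)\mathbf 1_A$, every event $A$ of probability $\epsilon$ satisfies
$$\mathrm{CVaR}_\epsilon(X)\ge\mathbb E[X\mid A].\tag{2}$$

### B. Distributionally Robust CVaR Constraints

*Definition 3.2: α-Unimodality [4], [5].* Let $\alpha>0$. The law of $\xi$ is α-unimodal about $0$ when, for each Borel set $B$, the map $t\mapsto t^\alpha\,\mathbb P(t\xi\in B)$ is nondecreasing on $(0,\infty)$.

Let $\mathcal P$ be the set of such laws with $\mathbb E\xi=\mu$ and $\mathbb E\xi\xi^T=S$. The distributionally robust CVaR (DR-CVaR) constraint is
$$\sup_{\mathbb P\in\mathcal P}\mathrm{CVaR}_\epsilon(L(\xi))\le0.\tag{3}$$
Define
$$\theta:=\frac{\alpha}{\alpha+1},\qquad \widetilde\mu:=\frac{\alpha+1}{\alpha}\mu,\qquad \widetilde S:=\frac{\alpha+2}{\alpha}S,\qquad \widetilde\Omega:=\begin{bmatrix}\widetilde S&\widetilde\mu\\ \widetilde\mu^T&1\end{bmatrix}.$$
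Let $\widetilde{\mathcal P}$ be the set of all laws, unimodal or not, with mean $\widetilde\mu$ and second moment matrix $\widetilde S$.

Throughout, we assume $\widetilde\Omega\succeq0$. We will see that this says exactly that $\mathcal P$ is nonempty. Under any law in $\widetilde{\mathcal P}$, the function $y^Tz$ has mean and standard deviation
$$m:=y^T\widetilde\mu,\qquad s:=\sqrt{y^T(\widetilde S-\widetilde\mu\widetilde\mu^T)y}.$$

### C. Quadratic Majorants and Test Distributions

Every polynomial of degree at most two on $\mathbb R^k$ can be written as
$$q_M(z):=\begin{bmatrix}z\\1\end{bmatrix}^TM\begin{bmatrix}z\\1\end{bmatrix}$$
with $M$ symmetric. Its expectation under any law in $\widetilde{\mathcal P}$ is $\mathrm{Tr}(\widetilde\Omega M)$. Multiples of the vectors $(z,1)$ are dense in $\mathbb R^{k+1}$, so $M\succeq N$ if and only if $q_M\ge q_N$ everywhere.

The only majorant we need to construct is the following. For an affine function $\ell$ and $\tau>0$,
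$$\frac{(\ell+\tau)^2}{4\tau}=\ell+\frac{(\ell-\tau)^2}{4\tau}\ \ge\ \ell^+.\tag{4}$$

The first lemma supplies both upper bounds.

*Lemma 3.1:* Let $\varphi$ be convex with $0\le\varphi\le q_M$ on $\mathbb R^k$. For every $\mathbb P\in\mathcal P$,
$$\mathbb E\varphi(\xi)\le\theta\,\mathrm{Tr}(\widetilde\Omega M)+(1-\theta)\varphi(0).\tag{5}$$

*Proof:* Let $g:=q_M-\varphi\ge0$ and $0<t\le1$. Definition 3.2 gives $t^\alpha\mathbb P(t\xi\in B)\le\mathbb P(\xi\in B)$ for all $B$, so $t^\alpha\mathbb Eg(t\xi)\le\mathbb Eg(\xi)$. Convexity gives $\varphi(t\xi)\le t\varphi(\xi)+(1-t)\varphi(0)$. Hence
$$F(t):=t^\alpha\big\{\mathbb Eq_M(t\xi)-t\,\mathbb E\varphi(\xi)-(1-t)\varphi(0)\big\}\le t^\alpha\mathbb Eg(t\xi)\le\mathbb Eg(\xi)=F(1).$$
The function $F$ is a linear combination of three powers of $t$, because
$$t^\alpha\,\mathbb Eq_M(t\xi)=\mathrm{Tr}\left(\begin{bmatrix}t^{\alpha+2}S&t^{\alpha+1}\mu\\ t^{\alpha+1}\mu^T&t^\alpha\end{bmatrix}M\right).$$
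As $F\le F(1)$ on $(0,1]$, we obtain
$$0\le F'(1)=\alpha\,\mathrm{Tr}(\widetilde\Omega M)-(\alpha+1)\,\mathbb E\varphi(\xi)+\varphi(0).$$
Dividing by $\alpha+1$ gives (5). ■

The second lemma supplies test distributions. From now on, $T$ has density $\alpha u^{\alpha-1}$ on $(0,1)$ and is independent of the other random variables from which we build $\xi$. Thus $\mathbb ET=\theta$ and $\mathbb ET^2=\alpha/(\alpha+2)$.

*Lemma 3.2:*

1. If the law of $Z$ is in $\widetilde{\mathcal P}$, then the law of $TZ$ is in $\mathcal P$.
2. For every scalar $V$ with mean $0$ and variance $1$, there is a $Z$ with law in $\widetilde{\mathcal P}$ and $y^TZ=m+sV$.

*Proof:* 1) By independence, $TZ$ has moments $\mu$ and $S$. The substitution $v=tu$ gives
$$t^\alpha\,\mathbb P(tTZ\in B)=\int_0^t\alpha v^{\alpha-1}\,\mathbb P(vZ\in B)\,dv,$$
which is nondecreasing in $t$.

2\) Write $\widetilde S-\widetilde\mu\widetilde\mu^T=\Lambda\Lambda^T$ with $\Lambda$ square. Since $\|\Lambda^Ty\|=s$, we can multiply $\Lambda$ on the right by an orthogonal matrix so that $y^T\Lambda=(s,0,\dots,0)$. Take $Z:=\widetilde\mu+\Lambda(V_1,\dots,V_k)^T$, where the $V_i$ are independent and identically distributed and $V_1=V$. ■

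Lemma 3.2 shows that $\widetilde\Omega\succeq0$ implies $\mathcal P\neq\emptyset$. Conversely, if $\mathcal P\ne\emptyset$, then Lemma 3.1, whose proof does not use $\widetilde\Omega\succeq0$, applies with $\varphi=0$. It gives $\mathrm{Tr}(\widetilde\Omega M)\ge0$ for all $M\succeq0$, so $\widetilde\Omega\succeq0$.

## IV. APPROXIMATIONS

In this section, we bound the worst-case expected excess loss from both sides. Let $\beta\in\mathbb R$ be arbitrary.

*Theorem 4.1:* Let $\widetilde f_U(z):=\theta[L(z)-\beta]^++(1-\theta)[y_0-\beta]^+$. Then
$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[L(\xi)-\beta]^+\le\sup_{\mathbb P\in\widetilde{\mathcal P}}\mathbb E_{\mathbb P}\widetilde f_U(\xi).$$

*Proof:* Put $\ell:=L-\beta$, $d:=y_0+m-\beta$, and $c:=\sqrt{d^2+s^2}$. There is a $Z$ with law in $\widetilde{\mathcal P}$ and $|\ell(Z)|=c$ almost surely. Indeed, if $s=0$, any law in $\widetilde{\mathcal P}$ will do. If $s>0$, let $W$ take the values $\pm c$ with mean $d$, and apply Lemma 3.2 to $V=(W-d)/s$. For this $Z$, we have $\mathbb E[\ell(Z)]^+=(c+d)/2$.

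For $\mathbb P\in\mathcal P$, Lemma 3.1 with $\varphi=\ell^+$ and the majorant (4) gives
$$\mathbb E_{\mathbb P}[\ell(\xi)]^+\le\theta\,\frac{c^2+2\tau d+\tau^2}{4\tau}+(1-\theta)[y_0-\beta]^+.$$
As $\tau\downarrow c$, the fraction tends to $(c+d)/2$, including when $c=0$. So the right-hand side tends to $\mathbb E\widetilde f_U(Z)$. ■

*Theorem 4.2:* Let $\widetilde f_L(z):=[L(\theta z)-\beta]^+$. Then
$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[L(\xi)-\beta]^+\ge\sup_{\mathbb P\in\widetilde{\mathcal P}}\mathbb E_{\mathbb P}\widetilde f_L(\xi).$$

*Proof:* If the law of $Z$ is in $\widetilde{\mathcal P}$, then the law of $TZ$ is in $\mathcal P$. Jensen's inequality in $T$ gives $\mathbb E[L(TZ)-\beta]^+\ge\mathbb E[L(\theta Z)-\beta]^+$. ■

## V. SDP REFORMULATION

We now prove the main results of [6]. There, the condition $M\succeq0$ enters as the domain of the matrix variable in the underlying SDP. We display it with the other constraints.

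*Theorem 5.1:* The DR-CVaR constraint (3) holds whenever some $\beta$ and $M$ satisfy
$$\begin{aligned}
&\beta+\frac\theta\epsilon\,\mathrm{Tr}(\widetilde\Omega M)\le0,\\
&\beta+\frac{1-\theta}{\epsilon}(y_0-\beta)+\frac\theta\epsilon\,\mathrm{Tr}(\widetilde\Omega M)\le0,\\
&M\succeq0,\qquad M\succeq\begin{bmatrix}0&\frac12y\\ \frac12y^T&y_0-\beta\end{bmatrix}.
\end{aligned}\tag{6}$$

*Proof:* The matrix inequalities say that $q_M\ge[L-\beta]^+$. By (1) and Lemma 3.1, every $\mathbb P\in\mathcal P$ satisfies
$$\mathrm{CVaR}_\epsilon(L(\xi))\le\beta+\frac\theta\epsilon\,\mathrm{Tr}(\widetilde\Omega M)+\frac{1-\theta}\epsilon[y_0-\beta]^+.$$
The right-hand side is the larger of the two scalar expressions in (6), so it is at most $0$. ■

For the relaxed approximation, consider the constraints
$$\beta+\frac1\epsilon\,\mathrm{Tr}(\widetilde\Omega M)\le0,\tag{7a}$$
$$M\succeq0,\qquad M\succeq\begin{bmatrix}0&\frac\theta2y\\ \frac\theta2y^T&y_0-\beta\end{bmatrix}.\tag{7b}$$

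*Theorem 5.2:* Suppose that (3) holds. Then the infimum of the left-hand side of (7a), subject to (7b), is at most $0$. Moreover, some $\beta$ and $M$ satisfy both (7a) and (7b), unless
$$y_0=0,\qquad Sy=0,\qquad y\ne0.\tag{8}$$

The infimum statement is what the argument in [6] arrives at. Case (8) cannot occur when $S\succ0$. Section VI-B shows that (7) is infeasible in that case, so the exception cannot be removed.

*Proof:* Put $w:=y_0+\theta m$ and $\kappa:=\sqrt{(1-\epsilon)/\epsilon}$. Let $V$ equal $\kappa$ with probability $\epsilon$ and $-1/\kappa$ otherwise. It has mean $0$ and variance $1$. Take $Z$ from Lemma 3.2. The law of $TZ$ is in $\mathcal P$, so (3) and (2) give
$$0\ge\mathbb E[L(TZ)\mid V=\kappa]=w+\kappa\theta s.\tag{9}$$

For $\tau>0$, choose
$$\beta:=-\tau,\qquad q_M(z):=\frac{(L(\theta z)+2\tau)^2}{4\tau}.$$
This is (4) for $\ell(z)=L(\theta z)-\beta$, so (7b) holds. Also,
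$$\mathrm{Tr}(\widetilde\Omega M)=\frac{(w+2\tau)^2+\theta^2s^2}{4\tau}.\tag{10}$$

If $w<0$, define $\tau$ by $w=-2(1-\epsilon)\tau$. Then $(w+2\tau)^2=4\epsilon^2\tau^2$, and (9) gives $\theta^2s^2\le w^2/\kappa^2=4\epsilon(1-\epsilon)\tau^2$. Hence $\mathrm{Tr}(\widetilde\Omega M)\le\epsilon\tau$, which is (7a).

Otherwise, (9) forces $w=s=0$. By (10), the left-hand side of (7a) is then $(1/\epsilon-1)\tau$, which tends to $0$ as $\tau\downarrow0$. This proves the infimum statement. Furthermore, $L(TZ)=m(T-\theta)$ has mean zero. If $m\ne0$, it has a density, so its conditional mean above its $(1-\epsilon)$-quantile is positive, contrary to (2) and (3). Thus $m=0$, which gives $y_0=0$ and $y^T\widetilde Sy=s^2+m^2=0$, and so $Sy=0$. Outside case (8), it follows that $y=0$, and then $\beta=0$, $M=0$ satisfy (7). ■

## VI. CASE STUDY

### A. A Reserve Requirement

The certificates above can be evaluated by hand. Take the reserve constraint of Section II with $\alpha=1$, $\epsilon=0.05$, and uncorrelated errors with mean $0$ and standard deviation $10$ MW. Then $\theta=1/2$, $m=0$, and $s^2=600$.

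Inequality (9) shows that (3) requires $R\ge\sqrt{2850}$. For $R=\sqrt{5400}$, choose $\tau=5R/9$, $\beta=-\tau$, and $q_M=(L+2\tau)^2/(4\tau)$. Then $\mathrm{Tr}(\widetilde\Omega M)=\tau/10$ and $y_0-\beta<0$, so (6) holds. The least admissible reserve therefore lies between $53.3$ and $73.5$ MW.

### B. The Degenerate Case

Suppose that (8) holds. Then $y^T\xi=0$ almost surely under every law in $\mathcal P$ or $\widetilde{\mathcal P}$. In particular, (3) holds.

Assume that $\beta$ and $M$ satisfy (7). Taking expectations in $q_M(z)\ge[\theta y^Tz-\beta]^+$ gives $\mathrm{Tr}(\widetilde\Omega M)\ge[-\beta]^+$. Since $\epsilon<1$, (7a) forces $\beta=0$ and $\mathrm{Tr}(\widetilde\Omega M)=0$. Hence $q_M(z_0)=0$ at some $z_0$ with $y^Tz_0=0$. The nonnegative functions $q_M(z)$ and $q_M(z)-\theta y^Tz$ both vanish at $z_0$, so both have zero gradient there. This gives $y=0$, a contradiction. Thus (7) is infeasible.

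## VII. CONCLUSIONS AND FUTURE WORK

We proved the two expectation bounds and the two SDP approximations of [6] directly from the definitions, assuming only that $\mathcal P$ is nonempty. The upper bounds come from the single inequality $F'(1)\ge0$, and the lower bounds come from test vectors of the form $TZ$. We also showed that (8) is the only case in which the DR-CVaR constraint holds while the relaxed SDP constraints are infeasible.

Lemma 3.1 applies to any nonnegative convex function with a quadratic majorant. It would be of interest to determine how conservative it is for joint constraints, where the loss is a maximum of several affine functions.
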